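\documentclass[prb,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Monotonicity of quantum transport in chaotic cavities with two non-ideal leads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether raising a tunnel barrier in one lead of a chaotic cavity lowers the transmission eigenvalues in distribution when the other lead is also non-ideal. All three Dyson classes are treated. The average conductance always decreases, but the eigenvalues need not. In the limit of many channels we find, for arbitrary barriers, a necessary and sufficient condition for their density to shift downwards. It holds if the contact being closed has at least twice the resistance of the other one. For leads of equal width it also holds if no reflection probability in the other lead exceeds $1/3$. Both constants are optimal. For finite channel numbers we order all eigenvalues simultaneously under a sufficient condition. This covers a uniform barrier in the narrower lead that is at least as opaque as every channel of the other lead.
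\end{abstract}

\maketitle

\section{Introduction}

Random matrix theory gives a universal description of phase-coherent transport through a cavity whose classical dynamics is chaotic.\cite{rmp,fs} Let the cavity be connected to two leads with $N_1$ and $N_2$ channels, $N=N_1+N_2$, and let $r$ be the block of the scattering matrix $S$ that describes reflection in the first lead. Transport observables are functions of the transmission eigenvalues $T_1\ge\dots\ge T_{N_1}$, which are the eigenvalues of $1-r^\dagger r$. We write $R_i=1-T_i$, and $G=\sum_iT_i$ for the dimensionless conductance.

With ideal leads, $S$ is a matrix $U$ from the circular ensemble of index $\beta=1$, $2$ or $4$. (For $\beta=4$, spectra, traces and determinants count each Kramers pair once.) Non-ideal leads contain barriers, with reflection probabilities $\gamma_i=1-\Gamma_i$ in the first lead and $\gamma'_j=1-\Gamma'_j$ in the second, all in $[0,1)$. Let $Z$ be the diagonal matrix of the numbers $\sqrt{\gamma_i}$ and $\sqrt{\gamma'_j}$, and let $D=(1-Z^2)^{1/2}$. Then
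\begin{align}
S&=Z+DU(1+ZU)^{-1}D\nonumber\\
&=D^{-1}(Z+U)(1+ZU)^{-1}D,\label{model}
\end{align}
and $S$ is distributed according to the Poisson kernel.\cite{brouwer} We shall use the abbreviations
\be
g_1=\sum_i\Gamma_i,\quad g_2=\sum_j\Gamma'_j,\quad \gamma_*=\max_j\gamma'_j .
\ee

When the second lead is ideal, the joint probability density (jpd) of the eigenvalues is known.\cite{vk,jvk} Rodr\'iguez-P\'erez, Marino, Novaes and Vivo\cite{source} turned it, for $\beta=2$, into a perturbation theory in $\gamma$. With two non-ideal leads, the many-channel limit is described by circuit theory\cite{nazarov} and by diagrammatic methods,\cite{bb} and the average conductance has been studied semiclassically for few channels.\cite{obn}

The authors of Ref.~\onlinecite{source} remark that their second-order result for $\langle G\rangle$ decreases with $\gamma$, as one would expect of a classical resistor. Does a higher barrier in fact push the whole transmission spectrum down, so that every increasing observable decreases on average?

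If the second lead is ideal, this question is close to a solved one. For $\beta=1,2$ the jpd is that of squared sample canonical correlations,\cite{constantine} and the matter reduces to \'Sniady's comparison theorem for non-central Gaussian matrices\cite{sniady,banks} (see also Ref.~\onlinecite{wishart}). A second barrier changes the problem, because it allows resonant tunneling. For instance, if $\beta=2$ and $N_1=N_2=1$, the Poisson kernel gives the density of $T$ at $T=1$ as
\be
\Gamma^2\Gamma'^2\,\frac{1+\gamma\gamma'}{(1-\gamma\gamma')^3},
\ee
which initially grows with $\gamma$ when $\gamma'>1/2$. That matched barriers produce open channels is well known.\cite{melsen,macedo} To our knowledge, the boundary between this behavior and the classical one has not been located.

Here we fix the second barrier and raise the first from $\gamma$ to $\tilde\gamma\ge\gamma$, meaning $\tilde\gamma_i\ge\gamma_i$ for all $i$. We first show that $\langle G\rangle$ always decreases, term by term in its $\gamma$-expansion. Our main result is an exact criterion, for arbitrary barriers in the limit of many channels, that decides whether the eigenvalue density moves downwards. It yields explicit thresholds with optimal constants. For finite $N_1\le N_2$ we give a sufficient condition under which all the eigenvalues decrease jointly. All results hold for $\beta=1,2,4$.

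\section{Sign of the $\gamma$-expansion}

Let $b$ be the reflection block in the absence of the first barrier, and let $z=\mathrm{diag}(\sqrt{\gamma_i})$. Summing the multiple reflections between this barrier and the rest of the system gives
\be\label{Gz}
G=\big\|(1-b^\dagger b)^{1/2}(1+zb)^{-1}(1-zz^\dagger)^{1/2}\big\|_2^2,
\ee
where $\|X\|_2^2=\Tr XX^\dagger$. We use this formula also for complex diagonal $z$ with $|z_i|^2=\gamma_i$. If $E$ is a diagonal unitary matrix, then $z\to EzE$ has the same effect on $G$ as $b\to EbE$, and the latter preserves the law of $b$. Hence the law of $G$ does not depend on the phases of the $z_i$.

Now exchange the roles of the two scatterers, and define
\be
F(z)=b^\dagger+(1-b^\dagger b)^{1/2}(1+zb)^{-1}z(1-bb^\dagger)^{1/2}.
\ee
The usual identity for matrix M\"obius maps says that $1-FF^\dagger=XX^\dagger$, where $X$ is the matrix inside the norm in \eqref{Gz}. Therefore $N_1-G=\|F(z)\|_2^2$, with $F$ holomorphic in the unit polydisk.

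Write $F=\sum_\alpha F_\alpha z^\alpha$, with $\alpha$ a multi-index, and average over the phases. Parseval's identity gives $N_1-\langle G\rangle=\sum_\alpha\langle\|F_\alpha\|_2^2\rangle\gamma^\alpha$. Moreover, if $h$ is increasing and concave, then $-h(N_1-\|F\|_2^2)$ is subharmonic in each $z_i$, so its circular means increase with $|z_i|$. We have obtained the following.

\begin{theorem}\label{thm:mean}
For any $N_1$, $N_2$ and any second barrier,
\be\label{series}
\langle G\rangle_\gamma=\langle G\rangle_0-\sum_{\alpha\neq0}c_\alpha\gamma^\alpha,\qquad c_\alpha\ge0 .
\ee
For every continuous, increasing and concave $h$ on $[0,N_1]$, the average $\langle h(G)\rangle_\gamma$ is non-increasing in each $\gamma_i$.
\end{theorem}

Since $G\ge0$, we have $\sum c_\alpha\le\langle G\rangle_0$. The truncation $G_q$ of \eqref{series} at order $q$ therefore satisfies
\be
0\le G_q(\gamma)-\langle G\rangle_\gamma\le(\max_i\gamma_i)^{q+1}G_q(1,\dots,1).
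\ee
For the second-order formula of Ref.~\onlinecite{source} with $N_1=1$ and $N_2=5$, the error is at most $5\gamma^3/168$. This explains the close agreement seen in their Fig.~1.

\section{The limit of many channels}

Repeat every channel of both leads $k$ times and let $k\to\infty$. We shall see that $k^{-1}\langle\sum_i\delta_{T_i}\rangle$ converges to a measure $\rho_\gamma$ on $[0,1]$ of mass $N_1$. It is given by Nazarov's circuit theory.\cite{nazarov,bb} We derive the circuit equations here because we need them for complex phases, on a precisely identified branch.

Define
\begin{align}
\Phi_1(\theta)&=-\sum_i\log\big(1-\Gamma_i\sin^2\tfrac\theta2\big),\\
I_1(\theta)&=2\Phi_1'(\theta)=\sum_i\frac{2\Gamma_i\tan\frac\theta2}{1+\gamma_i\tan^2\frac\theta2},\label{current}
\end{align}
and define $\Phi_2$, $I_2$ in the same way from the second barrier. These functions are analytic for $|\re\theta|<\pi$. Let $\Sigma$ be the strip $0<\re\theta<\pi$ and $\Sigma_+$ its part with $\im\theta>0$.

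The map $\theta\mapsto\tan\frac\theta2$ takes $\Sigma$ onto the right half-plane. Thus $I_1$ and $I_2$ have positive real part in $\Sigma$. They are imaginary on the imaginary axis, and they tend to $\pm2iN_1$ and $\pm2iN_2$ as $\im\theta\to\pm\infty$.

Fix $\phi\in\Sigma$ and consider $I_1(\theta)-I_2(\phi-\theta)$. Its real part is negative on the line $\re\theta=0$ and positive on the line $\re\theta=\re\phi$. Between these lines it tends uniformly to $\pm2iN$ as $\im\theta\to\pm\infty$. Its winding number around a tall rectangle is therefore one. Hence the equation
\be\label{kirchhoff}
I_1(\theta)=I_2(\phi-\theta),\qquad 0<\re\theta<\re\phi,
\ee
has exactly one solution $\theta(\phi)$. This root is simple, so it is analytic in $\phi$ and $\gamma$. By uniqueness it is real for real $\phi$.

Take for the moment $0<\phi<\pi/2$. Put $\tau_1=\tan\frac\theta2$ and $\tau_2=\tan\frac{\phi-\theta}2$, which lie in $(0,1)$. Let $a$ be the diagonal matrix equal to $\tau_1$ on the first lead and to $-\tau_2$ on the second. The polar decomposition reduces $S$ to $2\times2$ rotations and fully reflected channels. A rotation with transmission $T$ contributes to $\det(1+aS^\dagger aS)$ the factor
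\be
(1+\tau_1^2)(1+\tau_2^2)-T(\tau_1+\tau_2)^2 .
\ee
It follows that
\be
\det\begin{pmatrix}1&aS^\dagger\\-aS&1\end{pmatrix}
=\det(1+a^2)\prod_i\big(1-T_i\sin^2\tfrac\phi2\big).
\ee
Insert the second form of \eqref{model}, which also gives $S^\dagger$ if $U$ is replaced by $U^\dagger$. Conjugate by $D$, and multiply on the right by $\mathrm{diag}(1+ZU,1+ZU^\dagger)$. The result is
\be\label{exact}
\prod_i\big(1-T_i\sin^2\tfrac\phi2\big)
=\det\frac{1+a^2Z^2}{1+a^2}\;\frac{\det(1+\mathcal C\,\mathcal U)}{|\det(1+ZU)|^2},
\ee
where $\mathcal U=\mathrm{diag}(U,U^\dagger)$ and
\be
\mathcal C=\frac1{1+a^2Z^2}\begin{pmatrix}Z(1+a^2)&aD^2\\-aD^2&Z(1+a^2)\end{pmatrix}.
\ee

We have $\mathcal C^\dagger\mathcal C=(Z^2+a^2)/(1+a^2Z^2)$, so the operator norm of $\mathcal C$ is less than one and does not depend on $k$. The off-diagonal blocks of $\mathcal C$ have trace $\pm\frac k2[I_1(\theta)-I_2(\phi-\theta)]$, which is zero by \eqref{kirchhoff}. This way of centering is modeled on Haagerup's treatment of the $R$-transform.\cite{haagerup}

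Expand the logarithm of the last fraction in \eqref{exact} in traces of powers of $\mathcal C\,\mathcal U$ and $ZU$. After division by $k$, the series converges uniformly in $k$ and $U$. Each term is a sum of traces of words in $U^{\pm1}$ and diagonal matrices, and any diagonal matrix standing between $U$ and $U^{-1}$ is traceless. Split each remaining diagonal matrix into a scalar and a traceless part. We are left with words in which non-zero powers of $U$ alternate with traceless matrices.

In all three ensembles, $U$ is asymptotically a Haar unitary that is free from the diagonal matrices.\cite{free} By definition, this means that the average trace of each such word is $o(k)$. So only the first factor in \eqref{exact} survives, and every limit point $\rho_\gamma$ of the densities obeys
\begin{align}
\Phi(\phi)&\equiv-\int\log\big(1-T\sin^2\tfrac\phi2\big)\,\rho_\gamma(dT)\nonumber\\
&=\Phi_1(\theta)+\Phi_2(\phi-\theta).\label{circuit}
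\end{align}
This fixes the moments of $\rho_\gamma$, so the limit exists. Both sides are analytic in $\Sigma$, so \eqref{circuit} holds there with $\theta$ given by \eqref{kirchhoff}.

As a check, let $\phi\to0$ along a ray in $\Sigma$. The implicit function theorem gives
\be\label{ohm}
\theta=\frac{g_2}{g_1+g_2}\,\phi+O(\phi^3),
\ee
and \eqref{circuit} reproduces Ohm's law, $\int T\rho_\gamma(dT)=g_1g_2/(g_1+g_2)$.

\section{Criterion for monotonicity}

Write $\tilde\rho\preceq\rho$ if $\tilde\rho((x,1])\le\rho((x,1])$ for all $x$. For measures of equal mass, this says that $\int f\,d\tilde\rho\le\int f\,d\rho$ for every increasing $f$.

The variable $\zeta=\sin^2\frac\phi2$ maps $\Sigma_+$ onto the upper half-plane. There
\be\label{imphi}
\im\Phi=\int f_\zeta\,d\rho_\gamma,\qquad f_\zeta(T)=-\arg(1-T\zeta).
\ee
The function $f_\zeta$ is smooth and increasing. As $\zeta\to1/x$ with $x>0$, it tends to $\pi$ for $T>x$ and to $0$ for $T<x$. Thus, if raising the barrier lowers $\im\Phi$ throughout $\Sigma_+$, then $\rho_{\tilde\gamma}\preceq\rho_\gamma$.

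The right-hand side of \eqref{circuit} is stationary in $\theta$, so
\be\label{response}
\frac{\partial\,\im\Phi}{\partial\gamma_i}
=-\frac{\im\sin^2\frac\theta2}{\big|1-\Gamma_i\sin^2\frac\theta2\big|^2}.
\ee
Since $\theta\in\Sigma$, the sign of \eqref{response} is opposite to that of $\im\theta$, for every channel $i$. We must therefore decide whether $\theta(\phi)$ stays in the upper half-plane for $\phi\in\Sigma_+$.

By the uniqueness in \eqref{kirchhoff}, $\theta(\phi)$ is real for some $\phi\in\Sigma_+$ if and only if there are $\psi\in\Sigma_+$ and a real $\theta$ with
\be\label{crossing}
I_1(\theta)=I_2(\psi),\qquad 0<\theta<\pi-\re\psi .
\ee
Put $\tau=\tan\frac\psi2$, which lies in the open first quadrant. Then
\be\label{I2}
I_2(\psi)=2\sum_jw_j\big(\tau+\gamma'_j|\tau|^2\bar\tau\big),\quad
w_j=\frac{\Gamma'_j}{|1+\gamma'_j\tau^2|^2}.
\ee
If $I_2(\psi)$ is real, it is positive and $\gamma_*|\tau|^2\ge1$. In particular $|\tau|>1$, that is, $\pi-\re\psi<\pi/2$. On $[0,\pi/2]$ the function $I_1$ increases strictly from zero. Hence \eqref{crossing} has no solution precisely when
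\be\label{criterion}
\begin{gathered}
I_1(\pi-\re\psi)\le I_2(\psi)\\
\text{for all $\psi\in\Sigma_+$ at which $I_2(\psi)$ is real.}
\end{gathered}
\ee

Suppose that \eqref{criterion} holds. Then $\im\theta$ has no zero in the connected set $\Sigma_+$, and it is positive by \eqref{ohm}. Raising the first barrier lowers $I_1$ on $(0,\pi)$, so \eqref{criterion} continues to hold on the whole segment from $\gamma$ to any $\tilde\gamma\ge\gamma$. Integrating \eqref{response} along this segment, we find that $\im\Phi$ decreases.

Suppose instead that \eqref{criterion} fails. Then the non-constant analytic function $\theta$ takes a real value in $\Sigma_+$. By the open mapping theorem, $\im\theta<0$ at some point of $\Sigma_+$. At that point all the derivatives \eqref{response} are positive, and they remain so near $\gamma$. In view of \eqref{imphi}, we arrive at our main result.

\begin{theorem}\label{thm:main}
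Consider the limit of many channels, with arbitrary barriers in both leads.

(i) If \eqref{criterion} holds, then $\rho_{\tilde\gamma}\preceq\rho_\gamma$ for every $\tilde\gamma\ge\gamma$.

(ii) If \eqref{criterion} fails, there is a smooth increasing $f$ such that $\int f\,d\rho_{\tilde\gamma}>\int f\,d\rho_\gamma$ for every $\tilde\gamma\ge\gamma$, $\tilde\gamma\ne\gamma$, sufficiently close to $\gamma$.
\end{theorem}

The outcome does not depend on which channels are raised, and it is settled at first order. In particular, if a weak barrier placed in an ideal lead shifts the limiting density downwards, then so does every further increase of that barrier.

\section{Explicit thresholds}

We now compare \eqref{criterion} with the elementary inequality
\be\label{star}
2\gamma_*\sum_{i=1}^{N_1}\frac{\Gamma_i}{1+\gamma_i\gamma_*}\le g_2 .
\ee
If $\gamma_*=0$, both conditions hold trivially, so let $\gamma_*>0$.

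Assume \eqref{star}, and let $I_2(\psi)$ be real at $\psi\in\Sigma_+$. In the notation of \eqref{I2}, put
\be
x=\re\tau,\quad u=|\tau|^2,\quad s=\frac{x^2}u,\quad w=\sum_jw_j .
\ee
Reality of $I_2(\psi)$ means that $u\sum_jw_j\gamma'_j=w$, and then $I_2(\psi)=4xw$. Using $\gamma_j'^2\le\gamma_*\gamma'_j$, we get
\begin{align}
g_2&=\sum_jw_j\big[(1-\gamma'_ju)^2+4\gamma'_jx^2\big]\nonumber\\
&\le w\,(\gamma_*u-1+4s).\label{g2}
\end{align}
The acute angle $\theta_0=\pi-\re\psi$ satisfies
\be\label{sine}
\sin\theta_0=\frac{2x}{\sqrt{(u-1)^2+4x^2}}\le\frac{2\sqrt u}{u+1},
\ee
so $\tan^2\frac{\theta_0}2\le1/u\le\gamma_*$. Since $(1+v)/(1+\gamma_iv)$ increases with $v$, we obtain
\begin{align}
I_1(\theta_0)&=\sin\theta_0\sum_i\Gamma_i\frac{1+\tan^2\frac{\theta_0}2}{1+\gamma_i\tan^2\frac{\theta_0}2}\nonumber\\
&\le\frac{1+\gamma_*}{2\gamma_*}\,g_2\sin\theta_0 .\label{I1}
\end{align}

By \eqref{g2}--\eqref{I1}, the required bound $I_1(\theta_0)\le4xw$ follows from
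\be
(1+\gamma_*)(\gamma_*u-1+4s)\le4\gamma_*\sqrt{(u-1)^2+4su}.
\ee
The left side is linear in $s\in[0,1]$ and the right side is concave, so it is enough to check the end points. At $s=0$ we use $0\le\gamma_*u-1\le\gamma_*(u-1)$. At $s=1$ the right side minus the left side equals $(3-\gamma_*)(\gamma_*u-1)\ge0$. Thus \eqref{star} implies \eqref{criterion}.

Conversely, let the second barrier be uniform, $\gamma'_j=\gamma_*$. Then $I_2$ is real on the quarter circle $|\tau|^2=1/\gamma_*$. As $\tau$ approaches the real axis along it, $I_2(\psi)\to g_2/\sqrt{\gamma_*}$ and $\tan\frac{\theta_0}2\to\sqrt{\gamma_*}$. In this limit \eqref{criterion} becomes \eqref{star}.

\begin{theorem}\label{thm:explicit}
For arbitrary barriers, \eqref{star} implies \eqref{criterion}, and hence monotonicity of the many-channel density. If the second barrier is uniform, \eqref{star} and \eqref{criterion} are equivalent.
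\end{theorem}

Two special cases are worth recording. First, the left side of \eqref{star} is at most $2g_1$. The density is therefore monotone whenever
\be\label{two}
g_2\ge2g_1,
\ee
however the transparencies are distributed among the channels. Second, $g_1\le N_1$ and $g_2\ge N_2(1-\gamma_*)$. The density is therefore monotone, for every first barrier, whenever
\be\label{third}
\gamma_*\le\frac{N_2}{N_2+2N_1}.
\ee
For leads of equal width this reads $\gamma_*\le1/3$.

Neither constant can be improved. For an ideal first lead and a uniform second barrier, the exact condition is $g_2\ge2\gamma_*g_1$, which is the same as \eqref{third}. It fails at any prescribed ratio $g_2/g_1<2$ if we take $N_2$ large and $\gamma_*$ close to one.

For a uniform second barrier, the threshold has a simple meaning. Equality in \eqref{star} says that at $\phi=\pi$, the phase that probes the open channels, the second contact works exactly at the maximum of its current $I_2$.

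\section{One barrier and finitely many channels}

At finite $N$ we use a stronger order. Write $\tilde T\preceq T$ if the two random spectra can be coupled so that $\tilde T_i\le T_i$ for all $i$. Equivalently, the averages of all bounded increasing functions of $(T_1,\dots,T_{N_1})$ are ordered. This relation is preserved by mixtures and by weak limits.\cite{kko}

We need the case $N_1=N_2=n$, $\gamma'=0$ as a tool. The argument combines the classical conditioning for canonical correlations\cite{constantine} with \'Sniady's coupling.\cite{sniady,banks} We give it in a form that covers all three values of $\beta$.

Let $c=1+\beta(n-1)/2$ and $\nu=c+\beta n/2$. For a partition $\lambda$, let $[s]_\lambda=\prod_i(s-\beta(i-1)/2)_{\lambda_i}$, where $(s)_p$ is the rising factorial. Let $C_\lambda$ be the Jack polynomials of parameter $2/\beta$, normalized by $\sum_{\lambda\vdash p}C_\lambda(X)=(\Tr X)^p$, and put
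\be
H_\lambda(X,Y)=\frac{C_\lambda(X)C_\lambda(Y)}{[c]_\lambda\,|\lambda|!\,C_\lambda(1^n)}.
\ee
The jpd of the reflection eigenvalues is\cite{jvk}
\be\label{jpd}
\frac{P^{(\gamma)}(R)}{P^{(0)}(R)}=\det(1-\gamma)^\nu\sum_\lambda[\nu]_\lambda^2\,H_\lambda(\gamma,R),
\ee
where $P^{(0)}\propto\prod_{i<j}|R_i-R_j|^\beta\prod_i(1-R_i)^{\beta/2-1}$. This is the angular average of the Poisson kernel $\det(1-\gamma)^\nu|\det(1-\sqrt\gamma\,r)|^{-2\nu}$, computed from the Faraut--Kor\'anyi expansion\cite{fk} and Schur orthogonality. For $\beta=2$ it is the series of Ref.~\onlinecite{source}.

Let $W_s$ denote a positive $n\times n$ real, complex or quaternion matrix with density proportional to $(\det W)^{s-c}e^{-\Tr W}$. We use two standard facts.\cite{fk} The first is that $\langle C_\lambda(XW_s)\rangle=[s]_\lambda C_\lambda(X)$. The second concerns independent $A=W_c$ and $B=W_{\nu-c}$. Their sum $V$ is distributed as $W_\nu$ and is independent of $V^{-1/2}AV^{-1/2}$, whose eigenvalues $R$ have jpd $P^{(0)}$. Together these facts give
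\be\label{conditional}
\langle C_\lambda(A)\,|\,R\rangle=[\nu]_\lambda C_\lambda(R).
\ee

We can now generate \eqref{jpd} in three steps, with fresh randomness at each step.
\begin{enumerate}
\item Let $x$ be the spectrum of $W_\nu^{1/2}\frac{\gamma}{1-\gamma}W_\nu^{1/2}$.
\item Draw a spectrum $\ell$ whose density, relative to that of the spectrum of $W_c$, is $e^{-\sum_ix_i}\sum_\lambda H_\lambda(x,\ell)$.
\item Let $R_i/(1-R_i)$ be the eigenvalues of $B^{-1/2}\mathrm{diag}(\ell)B^{-1/2}$, where $B=W_{\nu-c}$.
\end{enumerate}
Indeed, absorbing the exponential into the density of $W_\nu$ gives
\be
\big\langle e^{-\sum_ix_i}C_\lambda(x)\big\rangle=\det(1-\gamma)^\nu[\nu]_\lambda C_\lambda(\gamma).
\ee
So the first two steps multiply the density of $A=W_c$ by $\det(1-\gamma)^\nu\sum_\lambda[\nu]_\lambda H_\lambda(\gamma,A)$, and \eqref{conditional} turns this factor into \eqref{jpd}. All terms are non-negative, so sums and averages may be exchanged.

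Steps 1 and 3 are increasing in $\gamma$ and $\ell$ respectively, by the min-max principle. Step 2 is the transition law of the radial Dunkl process of type $B$ with multiplicities $1/2$ and $\beta/2$. That is, $\ell_i=\xi_i(1)^2/2$, where $\xi_i(0)=\sqrt{2x_i}$ and
\be
d\xi_i=d\mathcal B_i+\Big(\frac1{2\xi_i}+\beta\sum_{j\ne i}\frac{\xi_i}{\xi_i^2-\xi_j^2}\Big)dt,
\ee
with independent Brownian motions $\mathcal B_i$. Started in the chamber $\xi_1>\dots>\xi_n>0$, this equation has a unique strong solution, which never reaches the walls.\cite{demni}

Drive two solutions with the same noise. Their difference obeys a linear differential equation, whose matrix is the Jacobian of the drift averaged over the segment between them. The off-diagonal entries $2\beta\xi_i\xi_j/(\xi_i^2-\xi_j^2)^2$ of the Jacobian are positive. A difference with non-negative components therefore keeps this property, and step 2 is increasing as well. The starting point lies in the open chamber almost surely if all $\gamma_i>0$, and the remaining cases follow by continuity.

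\begin{lemma}\label{lem:one}
If $N_1=N_2$ and the second lead is ideal, then $\tilde\gamma\ge\gamma$ implies $\tilde T\preceq T$.
\end{lemma}

\section{Two barriers and finitely many channels}

We restore the second barrier, at first with $N_1=N_2$. The plan is to move it across the cavity and merge it with the first.

The transfer matrix of the system is a product $M_2M_0M_1$, where $M_0$ belongs to the cavity and $M_1$, $M_2$ to the barriers. Every transfer matrix has the polar form\cite{rmp}
\be\label{polar}
K\begin{pmatrix}\cosh m&\sinh m\\\sinh m&\cosh m\end{pmatrix}K'.
\ee
Here $m$ is diagonal, the reflection eigenvalues are $\tanh^2m_i$, and $K,K'$ lie in the compact group of block-diagonal transfer matrices of the symmetry class.

Call a random transfer matrix isotropic if $K$ and $K'$ can be taken Haar distributed and independent of each other and of $m$. An isotropic matrix has the same law as its adjoint, and a product of independent isotropic matrices is isotropic. Taking the adjoint of such a product shows that its law does not depend on the order of the factors. This is Gelfand's classical argument.

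The matrix $M_0$ is isotropic. We may therefore replace $M_2$ by its isotropic version $\hat M_2$ without changing the law of the eigenvalues, and then pass from $\hat M_2M_0M_1$ to $M_0(\hat M_2M_1)$. Given $\hat M_2$, this is a cavity with an ideal second lead and a single composite barrier. By Lemma~\ref{lem:one}, it suffices to show that the reflection eigenvalues of $\hat M_2M_1$ increase, for every $\hat M_2$.

Introduce the parameters
\be\label{rapidity}
\gamma_i=\tanh^2m_i,\quad\tilde\gamma_i=\tanh^2\tilde m_i,\quad\gamma_*=\tanh^2y,
\ee
with $m_i,\tilde m_i,y\ge0$, and put $\delta_i=\tilde m_i-m_i$ and $\sigma_i=\tilde m_i+m_i$. We may take $K=K'=1$ in $M_1$. Let $(p,q)$ be the upper block row of $\hat M_2$. By \eqref{polar}, $qq^\dagger\le\gamma_*pp^\dagger$. Also by \eqref{polar}, the numbers $R/(1-R)$ of the composite barrier are the eigenvalues of $QQ^\dagger$, where $Q=p\sinh m+q\cosh m$.

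For a vector $e$, let $v=p^\dagger e$ and $v'=q^\dagger e$. Then
\be\label{form}
e^\dagger QQ^\dagger e=\sum_i|v_i\sinh m_i+v'_i\cosh m_i|^2,
\ee
and $\|v'\|\le\|v\|\tanh y$. If $y=0$, this form clearly increases with $m$. In general, replacing $m$ by $\tilde m$ changes it by
\be\label{increment}
\sum_i\sinh\delta_i\big[(|v_i|^2+|v'_i|^2)\sinh\sigma_i+2\re(\bar v_iv'_i)\cosh\sigma_i\big].
\ee
For $y>0$, choose $\kappa>0$ and add to \eqref{increment} the non-positive quantity
\be
\kappa\big(\|v'\|^2\coth y-\|v\|^2\tanh y\big).
\ee
The result is a sum of $2\times2$ Hermitian forms in $(v_i,v'_i)$. In each of them the coefficient of $|v'_i|^2$ is positive, and the determinant is
\be
\frac{2\kappa\sinh\delta_i\sinh\sigma_i}{\sinh2y}-\kappa^2-\sinh^2\delta_i .
\ee
Hence \eqref{increment} is non-negative provided that, for all $i$,
\be\label{finite}
(\kappa^2+\sinh^2\delta_i)\sinh2y\le2\kappa\sinh\delta_i\sinh\sigma_i .
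\ee
In that case all eigenvalues of $QQ^\dagger$ increase, by the min-max principle, and so $\tilde T\preceq T$.

Finally, let $N_1<N_2$. Add $N_2-N_1$ channels to the first lead, with $m_i=L$ and $\tilde m_i=L+1$. They satisfy \eqref{finite} for large $L$, so the enlarged system is ordered. Split the enlarged matrix $Y=U^{-1}$ into blocks for the original channels (o) and the added ones (a), and write \eqref{model} as $S=Z+D(Y+Z)^{-1}D$. As $L\to\infty$ the added channels decouple. The remaining block of $S$ tends almost surely to \eqref{model} for the original system, with $U^{-1}$ replaced by
\be
Y_{\rm oo}-Y_{\rm oa}(1+Y_{\rm aa})^{-1}Y_{\rm ao}.
\ee
This matrix is unitary and inherits the symmetry and invariance of $Y$, so it belongs to the circular ensemble of size $N$. Since the order survives weak limits, we obtain the following.

\begin{theorem}\label{thm:finite}
Let $N_1\le N_2$ and $\tilde\gamma\ge\gamma$. Suppose that, in the notation \eqref{rapidity}, some $\kappa>0$ satisfies \eqref{finite} for all $i$. Then $\tilde T\preceq T$.
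\end{theorem}

The condition is automatic when the second lead is ideal. If all $\delta_i$ equal $\delta>0$, the choice $\kappa=\sinh\delta$ reduces it to $m_i+\tilde m_i\ge2y$. In particular, for $N_1\le N_2$, raising a uniform barrier anywhere in the range $\gamma\ge\gamma_*$ lowers all transmission eigenvalues jointly. It then also lowers the probability that $G$ exceeds any given value.

To see how much is lost, take leads of equal width with uniform barriers $\Gamma$ and $\Gamma'$. Theorem~\ref{thm:finite} gives monotonicity in the first barrier, for every number of channels, when $\Gamma\le\Gamma'$. By Theorems~\ref{thm:main} and \ref{thm:explicit}, monotonicity fails for sufficiently many channels as soon as
\be
\Gamma>\frac{\Gamma'(2-\Gamma')}{2-\Gamma'-\Gamma'^2}=\Gamma'+\frac{\Gamma'^3}2+O(\Gamma'^4).
\ee
For opaque barriers the two boundaries thus differ only at third order.

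\section{Conclusion}

We have studied how the transmission spectrum of a chaotic cavity responds when one of its two barriers is raised. The average conductance always decreases, and each truncation of its $\gamma$-expansion is an upper bound. In the limit of many channels, the whole eigenvalue density moves downwards exactly when \eqref{criterion} holds. Conditions \eqref{two} and \eqref{third} are sufficient for this and have optimal constants. The second of them tells us how weakly non-ideal the other lead must be for resonant tunneling never to reverse the trend in this limit.

For finite channel numbers we have ordered the joint law of the eigenvalues, but only under the sufficient condition of Theorem~\ref{thm:finite}. We do not know the exact boundary in that case. It would be interesting to decide whether \eqref{two} guarantees a monotone average density for every $N$.

\end{document}
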